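\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathrm{E}}
\newcommand{\pr}{\mathrm{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\var}{\operatorname{var}}

\begin{document}

\begin{center}
{\Large\bf A short proof of the asymptotics in network models with a sub-Gamma noisy degree sequence}
\vskip\baselineskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Luo, Wei, Lei and Guo stated the consistency and asymptotic normality of the moment estimator in binary network models with a general link, when the degrees are released with sub-Gamma noise. We give an elementary proof, with their growth conditions and their rate. Existence and consistency come from minimizing one function over a cube, and normality from one row of the linearized equations. No Newton iteration and no approximate matrix inverse are used. The original statements omit conditions on the slope of the link and on the variances, on which their proofs rely. We state these conditions in weaker form and show by examples that they cannot be dropped.
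\end{abstract}

\section{Introduction}

A common way to protect the members of a network is to publish its degrees only after adding noise, as in differential privacy (see \cite{Dwork2006} and \cite{Karwa2016}). The analyst must then estimate $n$ vertex parameters from $n$ noisy numbers. The main difficulty is to show that the estimating equations have a root that is close to the truth in every coordinate.

For the $\beta$-model without noise, \cite{CDS2011} proved consistency. \cite{YanXu2013} obtained asymptotic normality from an entrywise approximation to the inverse of the Fisher information matrix, and \cite{YQW2016} treated a general class of models. Discrete Laplace noise was studied by \cite{Karwa2016} and \cite{FZY2020}. For hypergraphs, see \cite{NB2023} and, under privacy, \cite{MN2026}. \cite{Luo2021} allowed sub-Gamma noise and a general link. Their proof combines the Newton--Kantorovich theorem (see \cite{GT1974}), a Lipschitz estimate for the Jacobian, the approximate inverse of Yan and Xu, and a covariance bound for the error of that approximation.

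A second route is that of \cite{HW2013}. It rests on the theorem of \cite{HLW2012} that a symmetric diagonally dominant $n\times n$ matrix with entries at least $\ell>0$ has an inverse of $\ell_\infty$ operator norm at most $(3n-4)/\{2\ell(n-1)(n-2)\}$. The nonlinear form of that result (their Theorem 2.2) is the closest predecessor of our Lemma \ref{lem:cube}, and it has the sharp constant. However, it presupposes that a root exists, and the matrix theorem takes four sections to prove, through extremal matrices and exact limit formulas for signless Laplacians.

In this paper, we prove the two theorems of \cite{Luo2021} without any of these tools. The equations say that a gradient vanishes, so we minimize the potential over a small cube. The sum of the first-order inequalities bounds the sum of the errors. The inequality at the largest coordinate then bounds every error, and shows that the minimizer is an interior point. For normality, the only property of the inverse Jacobian that we need is the obvious bound on its eigenvalues. Beyond calculus and linear algebra, we quote only the Markov and Hoeffding inequalities and the Lindeberg central limit theorem.

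The separate devices are familiar. Localizing an estimator by a constrained minimization is standard (see \cite{FHY2022} for ranking models). \cite{VW2026} use the first-order condition over a box to bound the mean squared error in the $\beta$-model. Looking at the largest coordinate is the classical argument for diagonally dominant matrices (see \cite{Varah1975}). The eigenvalue bound appears in \cite{HLW2012}, and the Taylor expansion that starts the normality proof is as in \cite{YanXu2013}. Our contribution is the observation that these devices suffice.

The rest of the article is arranged as follows. Section 2 describes the models and the noise. Section 3 states the theorems and compares their hypotheses with the original ones. Section 4 gives examples and Section 5 a summary. All proofs of the lemmas and theorems are in the Appendix.

\textbf{Notation}: We write $\|x\|_2$ and $\|x\|_\infty$ for the Euclidean and maximum norms. Throughout, $n\ge3$, all parameters may depend on $n$, and limits are taken as $n\to\infty$. The constants $M_0$ and $C$ do not depend on $n$.

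\section{Null models and noisy degrees}

\subsection{The models}

Consider an undirected graph on $\{1,\ldots,n\}$ whose edge indicators $a_{ij}=a_{ji}$, $i<j$, are independent. Its degrees are $d_i=\sum_{j\ne i}a_{ij}$. As in \cite{Luo2021} (see also \cite{PW2012}), we assume that
\begin{equation}\label{eq:model}
p_{ij}:=\pr(a_{ij}=1)=\mu_{ij}(\theta_{ij}),\qquad
\theta_{ij}=\alpha_i^*+\alpha_j^*,\qquad
\mu_{ij}(t)=e^{t+\varepsilon_{ij}(t)},
\end{equation}
where $\varepsilon_{ij}=\varepsilon_{ji}$ is smooth and $|\theta_{ij}|\le Q_n$ for all $i\neq j$. That paper sometimes writes $\varepsilon$ with two arguments, but its model and its estimating equations depend only on their sum. The standard choices are
\[
M_{\log}:\ \mu(t)=e^t,\qquad
M_{\rm logit}:\ \mu(t)=\frac{e^t}{1+e^t},\qquad
M_{\rm cloglog}:\ \mu(t)=1-\exp(-e^t).
\]

\subsection{The sub-Gamma noise}

\begin{definition}[Sub-Gamma variable, \cite{BLM2013}]
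A centered random variable $X$ is $\mathrm{sub}\Gamma(\upsilon,c)$ if
$\log\E e^{sX}\le \upsilon s^2/\{2(1-c|s|)\}$ whenever $c|s|<1$.
\end{definition}

Letting $s\to0$ shows that $\var X\le\upsilon$. We observe $\tilde d_i=d_i+e_i$, where the $e_i$ are mutually independent and $e_i$ is $\mathrm{sub}\Gamma(\upsilon_i,c_i)$. Put $\upsilon=\max_i\upsilon_i$, $c=\max_ic_i$ and
\[
z=\tilde d-\E d,\qquad
\Delta_n=\sqrt{(n-1)\log(n-1)}+\sqrt{2\upsilon\log(2n)}+c\log(2n).
\]

\begin{lemma}[Size of the degree errors]\label{lem:noise}
With probability tending to one, $\|z\|_\infty\le4\Delta_n$. Moreover, $\E(u^\top z)^2\le\Delta_n^2\|u\|_2^2$ for $n\ge5$ and every non-random $u\in\R^n$.
\end{lemma}

\section{The estimator and its asymptotic properties}

The moment estimator $\widehat\alpha$ is a root of
\begin{equation}\label{eq:moment}
\sum_{j\ne i}\mu_{ij}(\alpha_i+\alpha_j)=\tilde d_i,\qquad i=1,\ldots,n.
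\end{equation}
If the links are strictly increasing, as the three standard ones are, there is at most one root. In general $\widehat\alpha$ denotes the root nearest to $\alpha^*$ in $\|\cdot\|_\infty$; the original proof also constructs only a root near $\alpha^*$. The Jacobian of the left side at $\alpha^*$ is the symmetric matrix $V=(v_{ij})$ with
\[
v_{ij}=\mu_{ij}'(\theta_{ij})=p_{ij}\{1+\varepsilon_{ij}'(\theta_{ij})\}\quad(i\ne j),\qquad
v_{ii}=\sum_{j\ne i}v_{ij}.
\]
Let $m_n=\min_{i\ne j}v_{ij}$ and $\sigma_i^2=\var(d_i)=\sum_{j\ne i}p_{ij}(1-p_{ij})$.

\begin{assumption}\label{ass}
We have $m_n>0$, and $|\varepsilon_{ij}'(t)|,\,|\varepsilon_{ij}''(t)|\le M_0e^t$ for all $i\ne j$ and all $t$.
\end{assumption}

\begin{theorem}[Consistency]\label{thm:1}
Let Assumption \ref{ass} hold with $m_n^{-1}=O(e^{15Q_n+e^{Q_n}})$. If $\Delta_n=o(n)$ and
\begin{equation}\label{eq:growth1}
e^{Q_n+e^{Q_n}}\le(\Delta_n/n)^{-1/34},
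\end{equation}
then $\widehat\alpha$ exists with probability tending to one, and
\begin{equation}\label{eq:rate}
\|\widehat\alpha-\alpha^*\|_\infty
=O_p\Big(\frac{\Delta_n}{nm_n}\Big)
=O_p\Big(\frac1ne^{15Q_n+e^{Q_n}}\Delta_n\Big)=o_p(1).
\end{equation}
\end{theorem}

\begin{theorem}[Asymptotic normality]\label{thm:2}
Let Assumption \ref{ass} hold, and suppose that either
\begin{enumerate}
\item[\rm(a)] $m_n^{-3}=O(e^{42Q_n+e^{Q_n}})$, or
\item[\rm(b)] the model is $M_{\rm cloglog}$ and $\upsilon+c^2=O(n^{1/2})$.
\end{enumerate}
Fix $k\ge1$. If
\begin{equation}\label{eq:growth2}
\frac1ne^{45Q_n+e^{Q_n}}\Delta_n^2=o(n^{1/2}),
\end{equation}
then $\widehat\alpha$ exists with probability tending to one, and
\begin{equation}\label{eq:linear}
v_{ii}^{1/2}(\widehat\alpha_i-\alpha_i^*)=v_{ii}^{-1/2}z_i+o_p(e^{-Q_n/2}),\qquad i\le k.
\end{equation}
If $\sigma_i^2/v_{ii}\to1$ and $\upsilon_i=o(\sigma_i^2)$ for $i\le k$, it follows that
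\begin{equation}\label{eq:clt}
\big(v_{ii}^{1/2}(\widehat\alpha_i-\alpha_i^*)\big)_{i\le k}\xrightarrow{d}N(0,I_k).
\end{equation}
If $\sigma_i^2/v_{ii}\to1$ is weakened to $v_{ii}=O(e^{Q_n}\sigma_i^2)$, then \eqref{eq:clt} holds with $v_{ii}/\sigma_i$ in place of $v_{ii}^{1/2}$.
\end{theorem}

Conditions \eqref{eq:growth1} and \eqref{eq:growth2}, the second rate in \eqref{eq:rate}, and the limit \eqref{eq:clt} are those of Theorems 3.1 and 3.2 in \cite{Luo2021}. There \eqref{eq:growth1} is written as an equality, and $\Delta_n=o(n)$ is implicit in the assertion that the rate tends to zero. Their bounds on $\varepsilon$ and $\varepsilon'''$ are not needed here.

Read literally, with no condition on slopes or variances, both original statements are false (see Section 4). The conditions that we have added follow from what the original proofs use.
\begin{itemize}
\item Those proofs place the off-diagonal entries of the Jacobian in $[m,M]$, with $m>0$ and $M\ge1$, and bound $M^2/m^3$ by $O(e^{14Q_n+e^{Q_n}})$. This gives $m_n>0$ and $m_n^{-3}=O(e^{14Q_n+e^{Q_n}})$, which implies both the slope condition of Theorem \ref{thm:1} and (a).
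\item The normality proof takes $V=\var(\tilde d)$ (their condition (C1)) and assumes $e^{6Q_n}(\upsilon+c^2)=o(n^{1/2})$. Since (a) and \eqref{eq:growth2} force $v_{ii}/n^{1/2}\to\infty$, these imply $\sigma_i^2/v_{ii}\to1$ and $\upsilon_i=o(\sigma_i^2)$.
\end{itemize}
Thus Theorem \ref{thm:1} and case (a) contain everything reached by the original argument. Case (b) is a supplement. It covers complementary log-log models so dense that the bound on $M^2/m^3$ fails.

\section{Examples}

\begin{example}[The three standard links]
For $M_{\log}$ we have $\varepsilon=0$, and for $M_{\rm logit}$ we have $\varepsilon(t)=-\log(1+e^t)$. For $M_{\rm cloglog}$, $\varepsilon(t)=\phi(e^t)$ with $\phi(y)=\log\{(1-e^{-y})/y\}$. The function $\phi$ is analytic at $0$ and vanishes there, while $\phi(y)+\log y$ and its derivatives decay exponentially at infinity. So in all three cases $\varepsilon$ and each of its derivatives are $O(e^t)$. Direct calculation gives
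\[
\begin{array}{c|ccc}
 & M_{\log} & M_{\rm logit} & M_{\rm cloglog}\\ \hline
\text{lower bound for }m_n & e^{-Q_n} & e^{-Q_n}/4 & e^{-Q_n-e^{Q_n}}\\
v_{ij}/\{p_{ij}(1-p_{ij})\} & 1/(1-p_{ij}) & 1 & \text{between $1$ and $1+e^{\theta_{ij}}$}
\end{array}
\]
Hence the slope condition of Theorem \ref{thm:1} is automatic for all three links, and (a) is automatic for the first two.
\end{example}

\begin{example}[A slope condition is needed]
Take $\varepsilon(t)=\phi(ae^t)$ with $a>1$, so that $\mu(t)=\{1-\exp(-ae^t)\}/a$. This link is strictly increasing and satisfies Assumption 3.1 of \cite{Luo2021}. Let $e_i=0$ and $\upsilon=c=1$, define $Q_n$ by equality in \eqref{eq:growth1}, and set $\alpha_i^*=Q_n/2$. Then $\exp(e^{Q_n})=n^{1/68+o(1)}$.

For $a=100$ we get $p_{ij}=1/100-o(1/n)$, so $\pr\{d_1\ge(n-1)/100\}\to1/2$. On this event \eqref{eq:moment} has no root, because $\mu<1/100$.

For $1<a\le11$ we have $m_n=n^{-a/68+o(1)}$. Then \eqref{eq:eta} below holds, and hence so does \eqref{eq:linear}. The error $\widehat\alpha_1-\alpha_1^*$ is therefore of order $n^{a/68-1/2+o(1)}$, while the second rate in \eqref{eq:rate} is $n^{1/68-1/2+o(1)}$. So the coefficient of $e^{Q_n}$ in the slope condition of Theorem \ref{thm:1} cannot be increased.
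\end{example}

\begin{example}[The variance conditions are needed]
In $M_{\log}$ with $p_{ij}=1/2$ and no noise, \eqref{eq:linear} gives $v_{11}^{1/2}(\widehat\alpha_1-\alpha_1^*)\xrightarrow{d}N(0,1/2)$. In $M_{\rm logit}$ with $\alpha^*=0$ and noise $e_i\sim N(0,n)$ independent of the graph, the limit is $N(0,5)$. Both models satisfy (a) and \eqref{eq:growth2} with $Q_n=1$.
\end{example}

\section{Summary and discussion}

We have derived existence, uniform consistency and asymptotic normality from a minimization over a cube and the identity \eqref{eq:identity} below. The proofs need less than the stated growth conditions, namely \eqref{eq:small} for consistency and \eqref{eq:eta} for the expansion \eqref{eq:linear}. For $M_{\log}$ and $M_{\rm logit}$ these hold when $e^{4Q_n}\Delta_n=o(n)$ and $e^{6Q_n}\Delta_n^2=o(n^{3/2})$, respectively. So $Q_n$ may be a small multiple of $\log n$, whereas \eqref{eq:growth1} and \eqref{eq:growth2} allow only the order $\log\log n$. The existence of a potential depends on each edge probability being a function of $\alpha_i+\alpha_j$, and we make no claim for other models.

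\section{Appendix}

We abbreviate $Q=Q_n$, $m=m_n$ and $\Delta=\Delta_n$.

\subsection{Proofs in Section 2}

\begin{proof}[Proof of Lemma \ref{lem:noise}]
Hoeffding's inequality gives
\[
\pr(|d_i-\E d_i|>\Delta)\le2e^{-2\Delta^2/(n-1)}\le2(n-1)^{-2}.
\]
Let $L=\log(2n)$ and $s=L/(2\Delta)$. Then $cs\le1/2$ and $\upsilon s^2\le L/8$, so Markov's inequality gives $\pr(|e_i|>3\Delta)\le2e^{\upsilon s^2-3s\Delta}\le2(2n)^{-11/8}$. A union bound proves the first claim. For the second,
\[
\E(u^\top z)^2\le2\sum_{i<j}\tfrac14(u_i+u_j)^2+2\upsilon\|u\|_2^2\le(n+2\upsilon)\|u\|_2^2\le\Delta^2\|u\|_2^2.\qedhere
\]
\end{proof}

\subsection{Proofs in Section 3}

\subsubsection{Preliminaries}

Expanding the squares shows that, for $x\in\R^n$,
\begin{equation}\label{eq:identity}
\sum_{i<j}(x_i+x_j)^2=(n-2)\sum_ix_i^2+\Big(\sum_ix_i\Big)^2.
\end{equation}

\begin{lemma}\label{lem:cube}
Let $\ell,\rho>0$, and let $f_{ij}=f_{ji}$ be continuous functions on $\R$ with $f_{ij}(0)=0$ and $tf_{ij}(t)\ge\ell t^2$ for $|t|\le2\rho$. If $z\in\R^n$ satisfies $r:=2\|z\|_\infty/\{\ell(n-2)\}<\rho$, then the system
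\[
\sum_{j\ne i}f_{ij}(x_i+x_j)=z_i,\qquad i=1,\ldots,n,
\]
has a solution with $\|x\|_\infty\le r$.
\end{lemma}

\begin{proof}
Dividing $f_{ij}$ and $z$ by $\ell$, we may take $\ell=1$. Put $\zeta=\|z\|_\infty$. Let $x$ minimize
\[
\Phi(x)=\sum_{i<j}\int_0^{x_i+x_j}f_{ij}(t)\,dt-z^\top x
\]
over the cube $[-\rho,\rho]^n$, and put $s=\sum_ix_i$. Moving $x_i$ toward zero keeps $x$ in the cube, so $x_i\,\partial_i\Phi(x)\le0$. Hence
\begin{equation}\label{eq:first}
x_i\sum_{j\ne i}f_{ij}(x_i+x_j)\le\zeta|x_i|,\qquad i=1,\ldots,n.
\end{equation}
The left sides add up to $\sum_{i<j}(x_i+x_j)f_{ij}(x_i+x_j)\ge\sum_{i<j}(x_i+x_j)^2$. By \eqref{eq:identity},
\[
s^2\le\sum_i\big\{\zeta|x_i|-(n-2)x_i^2\big\}\le\frac{n\zeta^2}{4(n-2)}\le\zeta^2.
\]
Now choose $i$ with $|x_i|=\|x\|_\infty$. Each $x_i+x_j$ is zero or has the sign of $x_i$, so $x_if_{ij}(x_i+x_j)\ge x_i(x_i+x_j)$. Thus \eqref{eq:first} gives $(n-2)x_i^2+sx_i\le\zeta|x_i|$, and therefore $\|x\|_\infty\le2\zeta/(n-2)=r<\rho$. The minimizer is an interior point, so $\nabla\Phi(x)=0$, which is the required system.
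\end{proof}

\subsubsection{Proof of Theorem \ref{thm:1}}\label{sec:cons}

The slope condition and \eqref{eq:growth1} give $e^{2Q}m^{-2}=O(e^{32Q+2e^Q})=O\{(n/\Delta)^{32/34}\}$. Hence
\begin{equation}\label{eq:small}
\frac{e^{2Q}\Delta}{nm^2}\to0.
\end{equation}

On the interval $|t-\theta_{ij}|\le e^{-Q}$, Assumption \ref{ass} gives $(\log\mu_{ij})'=1+\varepsilon_{ij}'=O(e^Q)$. Since $\mu_{ij}(\theta_{ij})\le1$, it follows that $\mu_{ij}=O(1)$ there. From $\mu'=\mu(1+\varepsilon')$ and $\mu''=\mu\{(1+\varepsilon')^2+\varepsilon''\}$ we obtain
\begin{equation}\label{eq:deriv}
|\mu_{ij}'(t)|\le Ce^Q,\qquad|\mu_{ij}''(t)|\le Ce^{2Q}\qquad\text{for }|t-\theta_{ij}|\le e^{-Q},
\end{equation}
where $C$ depends only on $M_0$. Put $\rho=m/(4Ce^{2Q})$. As $m\le Ce^Q$, we have $2\rho\le e^{-Q}$, and so $\mu_{ij}'(t)\ge m/2$ for $|t-\theta_{ij}|\le2\rho$.

In the variable $x=\alpha-\alpha^*$, the equations \eqref{eq:moment} are the system of Lemma \ref{lem:cube}, with $f_{ij}(t)=\mu_{ij}(\theta_{ij}+t)-\mu_{ij}(\theta_{ij})$ and $\ell=m/2$. By \eqref{eq:small},
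\begin{equation}\label{eq:rn}
r_n:=\frac{16\Delta}{m(n-2)}=o(\rho)=o(e^{-Q}).
\end{equation}
Lemmas \ref{lem:noise} and \ref{lem:cube} now show that, with probability tending to one, there is a root with $\|\widehat\alpha-\alpha^*\|_\infty\le r_n$. This proves \eqref{eq:rate}, since $e^{15Q+e^Q}\Delta/n\le(\Delta/n)^{19/34}\to0$.

To see that $\widehat\alpha$ is well defined, let $\alpha$ and $\beta$ be two roots. Subtracting their equations and taking the inner product with $\alpha-\beta$ gives
\[
\sum_{i<j}(\alpha_i+\alpha_j-\beta_i-\beta_j)\{\mu_{ij}(\alpha_i+\alpha_j)-\mu_{ij}(\beta_i+\beta_j)\}=0.
\]
If both roots are within $\rho$ of $\alpha^*$, or if the links are strictly increasing on $\R$, this forces all pair sums to agree. Then $\alpha=\beta$ by \eqref{eq:identity}. \qed

\subsubsection{Proof of Theorem \ref{thm:2} in case (a)}\label{sec:normal}

By (a) and \eqref{eq:growth2},
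\begin{equation}\label{eq:eta}
\eta_n:=\frac{e^{3Q}\Delta^2}{m^3n^{3/2}}\to0.
\end{equation}
Since $\Delta\ge1$, the ratio in \eqref{eq:small} is at most $\eta_n^{2/3}$. So Section \ref{sec:cons} applies, and with probability tending to one $x=\widehat\alpha-\alpha^*$ exists and satisfies $\|x\|_\infty\le r_n$. Taylor's formula and \eqref{eq:deriv} give
\begin{equation}\label{eq:taylor}
z=Vx+h,\qquad\|h\|_\infty\le2Cne^{2Q}r_n^2.
\end{equation}
By \eqref{eq:identity}, for all $y\in\R^n$,
\begin{equation}\label{eq:eigen}
y^\top Vy=\sum_{j<l}v_{jl}(y_j+y_l)^2\ge(n-2)m\|y\|_2^2.
\end{equation}

Fix $i$. Let $b$ be the $i$th column of $V$ with its diagonal entry replaced by zero, and let $u=V^{-1}b$, a non-random vector. The $i$th row of $V(V^{-1}y)=y$ reads
\begin{equation}\label{eq:row}
v_{ii}(V^{-1}y)_i=y_i-u^\top y.
\end{equation}
Taking $y=z-h$ yields
\begin{equation}\label{eq:expand}
z_i-v_{ii}x_i=u^\top z+(h_i-u^\top h).
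\end{equation}
Since $\|b\|_2^2\le Ce^Qv_{ii}$, \eqref{eq:eigen} gives
\[
\|u\|_2\le w:=\frac{(Ce^Qv_{ii})^{1/2}}{(n-2)m}.
\]
Also $w\sqrt n\ge1$, because $Ce^Q\ge m$ and $v_{ii}\ge(n-1)m$. Hence $|h_i-u^\top h|\le2w\sqrt n\,\|h\|_\infty$, while $u^\top z=O_p(w\Delta)$ by Lemma \ref{lem:noise}. Therefore
\[
\frac{z_i-v_{ii}x_i}{v_{ii}^{1/2}}
=O_p\Big(\frac{e^{Q/2}}{nm}\big(\Delta+n^{3/2}e^{2Q}r_n^2\big)\Big)
=e^{-Q/2}\,O_p(e^Qr_n+\eta_n).
\]
By \eqref{eq:rn} and \eqref{eq:eta}, this proves \eqref{eq:linear}.

Finally, suppose that $v_{ii}=O(e^Q\sigma_i^2)$ and $\upsilon_i=o(\sigma_i^2)$ for $i\le k$. Then \eqref{eq:linear} gives
\[
v_{ii}x_i/\sigma_i=(d_i-\E d_i)/\sigma_i+o_p(1).
\]
Moreover $\sigma_i\to\infty$, since $e^{-Q}nm\to\infty$ by \eqref{eq:rn}. Deleting the edges among the first $k$ vertices changes each of $d_1,\ldots,d_k$, and its variance, by at most $k$. What remains are $k$ independent sums of independent Bernoulli variables, each with variance tending to infinity. By the Lindeberg theorem, $(v_{ii}x_i/\sigma_i)_{i\le k}\xrightarrow{d}N(0,I_k)$. When $\sigma_i^2/v_{ii}\to1$, this is \eqref{eq:clt}. \qed

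\subsubsection{The supplementary case (b)}

We use \eqref{eq:expand} again, now with the norm $\|y\|_V=(y^\top Vy)^{1/2}$. Here $\mu'(t)=\exp(t-e^t)$, so $p_{jl}(1-p_{jl})\le v_{jl}\le1$ and $m\ge e^{-Q-e^Q}$. We first note that
\[
\lambda_n:=\frac{e^{2Q}\log^2n}{m\sqrt n}\to0.
\]
Indeed, if $\log n\le4e^Q$ then $\lambda_n\le16e^{5Q+e^Q}/\sqrt n$, which tends to zero by \eqref{eq:growth2}. Otherwise $\lambda_n\le n^{-1/4}\log^5n$.

Since $(\log\mu')'=1-e^t$, for $|t-\theta_{jl}|\le e^{-Q}$ we have
\begin{equation}\label{eq:cll}
e^{-3}v_{jl}\le\mu'(t)\le e^3v_{jl},\qquad|\mu''(t)|\le e^{Q+4}v_{jl}.
\end{equation}
As $\Delta=O(\sqrt{n\log n})$, Lemma \ref{lem:cube} applies with $\ell=e^{-3}m$ and $\rho=e^{-Q}/2$. On the event $\|z\|_\infty\le4\Delta$ it gives, for large $n$, a root with $R:=\|x\|_\infty=O\{\Delta/(nm)\}=o(e^{-Q})$.

Let $g$ be non-random with $\|g\|_V=1$. By \eqref{eq:eigen}, $\|g\|_2^2\le1/\{(n-2)m\}=o(n^{-1/2})$. So for large $n$ we have $|g_j+g_l|\le1$, $c|g_j|\le1/2$ and $\upsilon\|g\|_2^2\le1$. The inequality $e^t\le1+t+t^2$ for $|t|\le1$ and the sub-Gamma property then give
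\[
\log\E\exp\{\pm g^\top(d-\E d)\}\le1,\qquad
\log\E\exp\Big(\pm\sum_jg_je_j\Big)\le1.
\]
Thus $\pr(|g^\top z|>4\log n)=O(n^{-2})$. Apply this to the columns of $V^{-1/2}$ and the normalized columns of $V^{-1}$. On an event of probability tending to one, on which we work from now on,
\[
\|V^{-1/2}z\|_2\le4\sqrt n\log n,\qquad
\|V^{-1}z\|_\infty\le\frac{4\log n}{\sqrt{(n-2)m}}.
\]

By \eqref{eq:cll}, $e^{-3}\|x\|_V^2\le x^\top z\le\|x\|_V\|V^{-1/2}z\|_2$, so $\|x\|_V=O(\sqrt n\log n)$. Also $\|u\|_V^2=b^\top V^{-1}b\le v_{ii}/\{(n-2)m\}$. The Taylor remainder $h=z-Vx$ has the form $h_j=\sum_{l\ne j}h_{jl}$ with $h_{jl}=h_{lj}=O\{e^Qv_{jl}(x_j+x_l)^2\}$. By the Cauchy--Schwarz inequality, $u^\top h=\sum_{j<l}(u_j+u_l)h_{jl}=O(e^QR\|u\|_V\|x\|_V)$. Hence, uniformly in $i$,
\begin{equation}\label{eq:rem}
|h_i-u^\top h|=O\Big(e^QR\big\{v_{ii}R+(v_{ii}/m)^{1/2}\log n\big\}\Big).
\end{equation}
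Dividing by $v_{ii}\ge(n-1)m$ and using \eqref{eq:row}, we get $\|V^{-1}h\|_\infty=O\{R(e^QR+\lambda_n)\}\le R/2$ for large $n$. Since $x=V^{-1}z-V^{-1}h$, it follows that $R=O(\log n/\sqrt{nm})$.

Substituting this and $v_{ii}\le n$ into \eqref{eq:rem} gives $v_{ii}^{-1/2}|h_i-u^\top h|=O(e^{-Q}\lambda_n)$. The tail bound with $g=u/\|u\|_V$ gives $v_{ii}^{-1/2}u^\top z=O_p(\log n/\sqrt{nm})=O_p(e^{-Q}\lambda_n)$. So \eqref{eq:expand} yields \eqref{eq:linear}. Since $e^{-Q}nm\to\infty$, the last paragraph of Section \ref{sec:normal} completes the proof. \qed

\end{document}
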